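# A SHORT PROOF OF THE REPRESENTATION BALANCING BOUND FOR OFFLINE MODEL-BASED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model fitted to offline data is used to evaluate policies that did not generate those data. The main theorem of Lee, Lee & Kim (2021) bounds the resulting error by the empirical model loss, an empirical kernel distance, and two sampling terms. We give a short proof based on one cancellation: the Bellman equation of the cumulative model loss makes the first two terms dominate an average of bounded independent variables, whose mean controls the error. A single application of Hoeffding's inequality then finishes the proof, with a smaller sampling term. We also show that the printed theorem needs a correction to its constants, and we prove it with the best possible correction.

## 1 INTRODUCTION

In offline reinforcement learning (RL), a model that is accurate on the data may be inaccurate where a new policy goes. Representation Balancing with Stationary Distribution Estimation (RepB-SDE), due to Lee et al. (2021), measures this mismatch by an integral probability metric (IPM) in a representation space. Its main guarantee, their Theorem 4.3, is a finite-sample bound on the off-policy evaluation (OPE) error.

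The original proof bounds the error by population quantities and then estimates each of them separately. Most of the work goes into the IPM, which is a supremum over a function class. It is split into three empirical processes, and each is treated with McDiarmid's inequality, symmetrization and a Rademacher complexity bound.

We show that neither the population IPM nor the population loss has to be estimated. When the empirical loss and the empirical IPM are kept together, the theorem becomes a statement about the mean of one real random variable. The whole proof consists of the first two arguments in Appendix A. It uses no outside results beyond the inequalities of Cauchy–Schwarz and Hoeffding.

The statement needs one qualification. With its printed loss coefficients, the theorem is false for discount rates $\gamma\in(0,1)$ and reward bounds $r_{\max}$ such that $2(1-\gamma)<\max\{1,r_{\max}\}$. We prove it as printed for all other parameters. In the remaining range we prove it with an explicit factor that cannot be improved.

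## 2 RELATED WORK

**Bounds for balanced representations** Shalit et al. (2017) bound counterfactual error by a factual loss plus an IPM, and Liu et al. (2018) extend this to finite-horizon OPE. Lee et al. (2021) reach the infinite horizon through the DualDICE change of variable (Nachum et al., 2019). Their proof is the only earlier proof of their theorem that we know.

**Concentration of Bellman residuals** The closest argument to ours is that of Li & Jiang (2026, Section 3.1). They analyze a reweighted-reward estimator in finite-horizon problems by applying concentration to the true action-value function alone, stage by stage, and then relaxing to an empirical IPM. We use the same principle for avoiding uniform convergence and do not claim it as new. Feng et al. (2021) obtain discounted OPE intervals from Hilbert-space concentration of Bellman residuals. The variable we average is the doubly robust expression of Tang et al. (2020), with unit weights and with the model loss as the reward. These works estimate returns from observed rewards. Our contribution is the observation that the model-based bound of RepB-SDE reduces to one such average.

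**The simulation lemma** Bounding value error by one-step model error goes back to Kearns & Singh (2002). Our Lemma 4.1 is a pointwise form of the usual contraction proof. The two-state example in Proposition 4.3 is the one that Lobel & Parr (2024) use to show that their simulation lemma is tight.

## 3 PRELIMINARIES

Let $M=\langle\mathcal S,\mathcal A,T,R,d_0,\gamma\rangle$ be a Markov decision process with $0<\gamma<1$, and let $\pi$ be a policy. A model $\widehat M$ replaces $T,R$ by $\widehat T=\widehat T_z\circ\phi$ and $\widehat R=\widehat R_z\circ\phi$, where $\phi:\mathcal S\times\mathcal A\to\mathcal Z$ is a bijection. Rewards in both processes lie in $[0,r_{\max}]$. We write $x=(s,a)$ and identify $x$ with $\phi(x)$. All functions are assumed measurable.

Let $\mu$ be the law of $(s_0,a_0)$ with $s_0\sim d_0$ and $a_0\sim\pi(s_0)$. Let $r(x)$ be the mean reward, and put $Ph(x)=\mathbb E_{s'\sim T(x),\,a'\sim\pi(s')}[h(s',a')]$. The action-value function $Q=\sum_{t\ge0}\gamma^tP^tr$ and the normalized return $R^\pi$ satisfy

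$$Q=r+\gamma PQ,\qquad 0\le Q\le \frac{r_{\max}}{1-\gamma},\qquad R^\pi=(1-\gamma)\,\mathbb E_\mu[Q].$$

Hats denote the same objects in $\widehat M$.

**Model loss** Let $D_{TV}(p,q)=\sup_A|p(A)-q(A)|$. Writing $\mathbb E[h]=\int_0^c\Pr(h>t)\,dt$ shows that

$$|\mathbb E_p[h]-\mathbb E_q[h]|\le c\,D_{TV}(p,q)\qquad\text{whenever }0\le h\le c. \tag{1}$$

For coefficients $c_R,c_T\ge0$, define the pointwise and cumulative model losses by

$$\mathcal E(x)=c_R\,D_{TV}\big(R(x),\widehat R(x)\big)+c_T\,D_{TV}\big(T(x),\widehat T(x)\big),\qquad f=\sum_{t\ge0}\gamma^tP^t\mathcal E .$$

Both are bounded and nonnegative, and

$$f=\mathcal E+\gamma Pf. \tag{2}$$

**Data and the empirical IPM** We use the sampling scheme of the original proof. The model and the policy are fixed. The triples $(x_i^0,x_i,x_i')$, $i=1,\dots,n$, are i.i.d., where $x_i^0\sim\mu$, $x_i$ follows the data distribution $d^{\mathcal D}$, and $x_i'$ given $x_i$ has law $P(x_i,\cdot)$.

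Let $\mathcal H_k$ be a reproducing kernel Hilbert space on $\mathcal Z$ with $\bar k=\sup_zk(z,z)<\infty$. The empirical IPM is

$$\widehat{\mathrm{IPM}}=\|w\|_{\mathcal H_k},\qquad w=\frac1n\sum_{i=1}^n\Big[(1-\gamma)k(\cdot,x_i^0)-k(\cdot,x_i)+\gamma k(\cdot,x_i')\Big].$$

Expanding $\|w\|_{\mathcal H_k}^2$ gives exactly the six-term double sum by which Lee et al. (2021, Appendix A) define their estimator.

**Hoeffding's inequality** (Hoeffding, 1963) Let $X_1,\dots,X_n$ be i.i.d. with $|X_i|\le b$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,

$$\mathbb E[X_1]\le\frac1n\sum_{i=1}^nX_i+b\sqrt{\frac2n\log\frac1\delta}. \tag{3}$$

## 4 THE REPRESENTATION BALANCING BOUND

### 4.1 GENERALIZATION ERROR FROM A SINGLE AVERAGE

Theorem 4.3 of Lee et al. (2021) assumes that $k$ is universal and that $f\in\mathcal H_k$. With $B_\phi=\|f\|_{\mathcal H_k}$ and $\bar{\mathcal E}=\sup\mathcal E$, it asserts that $|R^\pi-\widehat R^\pi|\le U_n$ with probability $1-2\delta$, where

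$$U_n=\frac1n\sum_{i=1}^n\mathcal E(x_i)+B_\phi\widehat{\mathrm{IPM}}+\sqrt{\frac{\bar{\mathcal E}^2}{2n}\log\frac1\delta}+B_\phi\sqrt{\frac{\bar k}{n}}\left(4+\sqrt{8\log\frac3\delta}\right). \tag{4}$$

We treat all coefficients $c_R,c_T$ at once by setting

$$\kappa=\min\left\{\frac{c_R}{r_{\max}},\ \frac{(1-\gamma)\,c_T}{\gamma\, r_{\max}}\right\}.$$

The standard simulation-lemma coefficients, $c_R=r_{\max}$ and $c_T=\gamma r_{\max}/(1-\gamma)$, give $\kappa=1$. (The next two results also hold for $\gamma=0$, with the second entry of the minimum omitted.)

The first step compares the value error with $f$. All proofs are in Appendix A.

**Lemma 4.1.** *We have $\kappa|Q-\widehat Q|\le f$ pointwise. Hence $\kappa|R^\pi-\widehat R^\pi|\le(1-\gamma)\mathbb E_\mu[f]$.*

The quantity $(1-\gamma)\mathbb E_\mu[f]$ is the mean of $\mathcal E$ under the discounted stationary distribution of $\pi$. We bound it directly from the sample.

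**Theorem 4.2.** *Suppose that $f\in\mathcal H_k$, and let $B_\phi=\|f\|_{\mathcal H_k}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\kappa\,|R^\pi-\widehat R^\pi|\le\frac1n\sum_{i=1}^n\mathcal E(x_i)+B_\phi\widehat{\mathrm{IPM}}+B_\phi\sqrt{\frac{2\bar k}{n}\log\frac1\delta}\ \le\ U_n. \tag{5}$$

The proof rests on two expressions for the same variable, which agree by Eq. (2):

$$\begin{aligned}X_i&=\mathcal E(x_i)+(1-\gamma)f(x_i^0)-f(x_i)+\gamma f(x_i')\\&=(1-\gamma)f(x_i^0)+\gamma\big[f(x_i')-Pf(x_i)\big].\end{aligned}\tag{6}$$

The first expression shows that the average of the $X_i$ is at most the empirical loss plus $B_\phi\widehat{\mathrm{IPM}}$. The second shows that $X_i$ is bounded and has mean $(1-\gamma)\mathbb E_\mu[f]$.

**Detailed comparison to the original proof** The two proofs use the following steps.

| Task | Lee et al. (2021) | This paper |
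|---|---|---|
| Relate error to model loss | Unroll a recursion into the stationary distribution | Take one supremum |
| Pass to the data distribution | Population IPM, change of variables to $\mathcal Z$, change of function class | Identity (6) |
| Use the kernel | Dual forms of the population and empirical IPMs | Cauchy–Schwarz for $f$ alone |
| Control sampling error | Three McDiarmid bounds, three symmetrizations with Rademacher bounds, one Hoeffding bound | One Hoeffding bound |
| Combine events | Union bound over four events | Not needed |

The shorter proof also gives a stronger conclusion. The $\bar{\mathcal E}$ term disappears, the other sampling term is more than halved, the failure probability is $\delta$, and the kernel need not be universal. We do not reprove the two-sided convergence of $\widehat{\mathrm{IPM}}$ (their Lemma A.3), since the theorem does not need it.

### 4.2 SHARPNESS AND FITTED MODELS

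The two results here describe the scope of Theorem 4.2 and play no part in its proof.

**The factor $\kappa$ is necessary** When $\kappa\ge1$, Theorem 4.2 implies the original inequality. No larger factor is valid in general, even with the weaker right-hand side $U_n$.

**Proposition 4.3.** *Fix $\gamma,r_{\max},c_R,c_T,\delta$ and any $\lambda>\kappa$. There is a two-state instance with a universal kernel and $f\in\mathcal H_k$ in which $\lambda|R^\pi-\widehat R^\pi|>U_n$ almost surely for all large $n$.*

Lee et al. (2021) print $c_R=2(1-\gamma)$ and $c_T=2\gamma r_{\max}$, for which

$$\kappa=\frac{2(1-\gamma)}{\max\{1,r_{\max}\}}.$$

Their statement is therefore valid exactly when this number is at least $1$. For example, with $\gamma=0.99$ and $r_{\max}=1$, the error can equal $1$ while $U_n\to0.02$.

The discrepancy arises in the proof of their Lemma 4.1. A factor $1/(1-\gamma)$ is lost when the recursion is summed, and the reward integral omits the weight $r$. Using $c_R=r_{\max}$ and $c_T=\gamma r_{\max}/(1-\gamma)$ restores the theorem for all parameters. Their training objective does not use these coefficients and is unaffected.

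**Models fitted on the same data** The original proof needs a fixed model, because it applies Hoeffding's inequality to $\mathcal E$. The second line of Eq. (6) depends on $\widehat T_z,\widehat R_z$ only through $f$, and it does so linearly. A standard bound for means in a Hilbert space therefore allows these two maps to depend on the data.

**Proposition 4.4.** *Fix $\phi$ and $\pi$, and let $\mathcal H_k$ be separable. With probability at least $1-\delta$, the bound $\kappa|R^\pi-\widehat R^\pi|\le U_n$ holds simultaneously for all $(\widehat T_z,\widehat R_z)$ with $f\in\mathcal H_k$.*

## 5 CONCLUSION AND FUTURE WORK

The RepB-SDE bound follows from a comparison of Bellman equations and one scalar concentration inequality. This route improves its sampling terms and gives the correct normalization of its loss. Like the original proof, it treats the representation $\phi$ and the policy $\pi$ as fixed. A guarantee for learning them on the evaluation sample would require a further argument.

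## A PROOFS

### A.1 THE MAIN THEOREM

**Lemma 4.1.** *We have $\kappa|Q-\widehat Q|\le f$ pointwise. Hence $\kappa|R^\pi-\widehat R^\pi|\le(1-\gamma)\mathbb E_\mu[f]$.*

*Proof.* Subtracting the Bellman equations gives

$$Q-\widehat Q=\big[r-\widehat r+\gamma(P-\widehat P)\widehat Q\big]+\gamma P(Q-\widehat Q).$$

Apply Eq. (1) to the reward and to $s'\mapsto\mathbb E_{a'\sim\pi(s')}[\widehat Q(s',a')]$. The bracket then has absolute value at most

$$r_{\max}D_{TV}(R,\widehat R)+\frac{\gamma r_{\max}}{1-\gamma}D_{TV}(T,\widehat T),$$

and $\kappa$ times this is at most $\mathcal E$. By Eq. (2), the bounded function $u=\kappa|Q-\widehat Q|-f$ therefore satisfies $u\le\gamma Pu$. Thus $\sup u\le\gamma\sup u$, which forces $u\le0$. Integrating against $(1-\gamma)\mu$ gives the second claim. $\square$

**Theorem 4.2.** *If $f\in\mathcal H_k$ and $B_\phi=\|f\|_{\mathcal H_k}$, then Eq. (5) holds with probability at least $1-\delta$.*

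*Proof.* Put $b=B_\phi\sqrt{\bar k}$. Since $f(x)=\langle f,k(\cdot,x)\rangle$, Cauchy–Schwarz gives $0\le f\le b$, and so $0\le Pf\le b$. The variables

$$X_i=(1-\gamma)f(x_i^0)+\gamma\big[f(x_i')-Pf(x_i)\big]$$

are therefore i.i.d. with $|X_i|\le b$. The bracket has mean zero given $x_i$, so $\mathbb E[X_1]=(1-\gamma)\mathbb E_\mu[f]$. By Lemma 4.1, this is at least $\kappa|R^\pi-\widehat R^\pi|$.

Substituting $-\gamma Pf=\mathcal E-f$ and using Cauchy–Schwarz again,

$$\frac1n\sum_{i=1}^nX_i=\frac1n\sum_{i=1}^n\mathcal E(x_i)+\langle f,w\rangle\le\frac1n\sum_{i=1}^n\mathcal E(x_i)+B_\phi\widehat{\mathrm{IPM}}. \tag{7}$$

Hoeffding's inequality (3) now gives the first inequality in Eq. (5). The second holds because $2\log(1/\delta)\le8\log(3/\delta)$. $\square$

### A.2 THE COMPLEMENTARY RESULTS

**Proposition 4.3.** *For any $\lambda>\kappa$, there is a two-state instance with a universal kernel and $f\in\mathcal H_k$ in which $\lambda|R^\pi-\widehat R^\pi|>U_n$ almost surely for all large $n$.*

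*Proof.* Take states $\{0,1\}$, one action, and the identity representation. Let $k(x,y)=\mathbf 1\{x=y\}$, so that $\mathcal H_k$ contains every function. In $M$, both states are absorbing and state $s$ pays $s\,r_{\max}$. Let $d_0$ and $d^{\mathcal D}$ be concentrated on state $1$.

Then $R^\pi=r_{\max}$ and every sampled triple is $(1,1,1)$. Hence $w=0$, and $U_n$ is deterministic and tends to $\mathcal E(1)$. It suffices to find a model for which $\rho=\mathcal E(1)/|R^\pi-\widehat R^\pi|$ is less than $\lambda$. Consider two models.

(a) Keep the transitions and set all rewards to zero. Then $\mathcal E(1)=c_R$ and $\widehat R^\pi=0$, so $\rho=c_R/r_{\max}$.

(b) Keep the rewards and let state $1$ move to state $0$ with probability $\varepsilon\in(0,1)$. Then $\mathcal E(1)=c_T\varepsilon$, and

$$\widehat R^\pi=\frac{(1-\gamma)r_{\max}}{1-\gamma+\gamma\varepsilon},\qquad\rho=\frac{(1-\gamma+\gamma\varepsilon)\,c_T}{\gamma\,r_{\max}}.$$

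By the definition of $\kappa$, either (a), or (b) with small enough $\varepsilon$, has $\rho<\lambda$. $\square$

**Proposition 4.4.** *Fix $\phi$ and $\pi$, and let $\mathcal H_k$ be separable. With probability at least $1-\delta$, the bound $\kappa|R^\pi-\widehat R^\pi|\le U_n$ holds simultaneously for all $(\widehat T_z,\widehat R_z)$ with $f\in\mathcal H_k$.*

*Proof.* We use the familiar bounded-differences argument for kernel means (cf. Gretton et al., 2012). The linear functional

$$\nu\mapsto(1-\gamma)\nu(x_i^0)+\gamma\big[\nu(x_i')-P\nu(x_i)\big]$$

on $\mathcal H_k$ has norm at most $L=2\sqrt{\bar k}$. Let $W_i\in\mathcal H_k$ represent it. The $W_i$ are i.i.d. and do not depend on $(\widehat T_z,\widehat R_z)$. Put $\Delta=\|\frac1n\sum_iW_i-\mathbb E[W_1]\|_{\mathcal H_k}$. Independence gives $\mathbb E[\Delta^2]\le L^2/n$, and changing one triple changes $\Delta$ by at most $2L/n$.

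McDiarmid's inequality (McDiarmid, 1989) applies to a function of $n$ independent arguments that changes by at most $c$ when any one argument changes. It states that the function exceeds its mean by more than $c\sqrt{(n/2)\log(1/\delta)}$ with probability at most $\delta$. So, with probability at least $1-\delta$,

$$\Delta\le\sqrt{\frac{\bar k}{n}}\left(2+\sqrt{8\log\frac1\delta}\right).$$

For every model with $f\in\mathcal H_k$ we have $X_i=\langle f,W_i\rangle$. The deterministic bounds of Lemma 4.1 and Eq. (7) then give

$$\kappa|R^\pi-\widehat R^\pi|\le\langle f,\mathbb E[W_1]\rangle\le\frac1n\sum_{i=1}^n\mathcal E(x_i)+B_\phi\widehat{\mathrm{IPM}}+B_\phi\Delta .$$

On the event above, the right-hand side is at most $U_n$. $\square$
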